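# Information and Decoding in Large Neural Populations: A Short Proof by Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahnama Rad and Paninski argued that a population of $n$ spiking neurons, each with sensitivity of order $n^{-1/2}$, is asymptotically as informative as one observation of a Gaussian process. We give a short proof that allows refractoriness and coupling. We assume a fixed observation window, bounded resting rates, a regular nonlinearity, no dominant neuron, and a law of large numbers for the Fisher information at rest. One change-of-measure identity gives the sufficient statistic, its Gaussian limit, and its mean and covariance, with no appeal to a central limit theorem. For a continuous limiting covariance and a prior satisfying an exponential moment condition, the chain rule for relative entropy then gives convergence of the Shannon information. For linear encoding and a Gaussian prior, we obtain the log-determinant formula and the mean-square optimality of the linear decoder.

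## Introduction

To evaluate a neural code we need to know how much information the spikes carry and how well they can be decoded. Both questions are difficult when each neuron depends on the past of the whole network. Rahnama Rad and Paninski [14] found a regime in which both have simple answers: the population grows while each neuron's tuning weakens, so that the total information stays finite. Their main result is that a weighted sum of the spikes is then asymptotically sufficient and Gaussian.

Two lines of earlier work bear on the proof. The first expands the log-likelihood and applies a central limit theorem (CLT). This is the route of [14], which controls a random Hessian and a cubic remainder, assumes a CLT for dependent neurons, and computes the mean and covariance separately. The rigorous theory of local asymptotic normality for counting processes uses a martingale CLT, followed by Le Cam's lemmas to move from the resting law to the driven law [1, Ch. VIII]. See [6, 13] for general criteria under weaker hypotheses than ours, and [10] for a recent treatment of refractory detectors.

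The second line, which is closest to our argument, is Le Cam's observation that a quadratic log-likelihood with constant curvature forces a Gaussian score, because densities integrate to one [12]. Geyer [7, Theorem 3.1] gives a very clear account. Its asymptotic form takes the quadratic approximation and contiguity as hypotheses. Neither line by itself gives convergence of the Shannon information, which is not continuous under convergence in distribution. In [14] that step is inferred informally from sufficiency; a related result for matrix estimation is proved in [11].

Here we use the fact that multiplying a spike-train likelihood by the exponential of a weighted spike count gives, up to an explicit factor, another spike-train likelihood. This single identity yields the Gaussian limit under every stimulus, its moments, and the vanishing of the remainder. History dependence costs one further use of the Cauchy–Schwarz inequality. For the information, we note that two lower semicontinuous quantities must each converge if their sum does.

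These devices are not new. Exponential tilting goes back to Esscher and Cramér, and exponential martingales underlie standard proofs of the martingale CLT [9]. The second-moment criterion for contiguity is classical. The entropy identity we use is usually credited to Topsøe [16], and the semicontinuity argument is familiar from Shirokov's work on quantum channels (e.g., [15]). Our contribution is to combine them into a short, complete proof.

## Tilting in the intermediate regime: the Poisson case

We state the model and the theorem in full generality. The Poisson assumption will enter only in the proof of one lemma, and the last section removes it.

Let $\theta\in\Theta\subseteq\mathbb R^d$ be the stimulus over a fixed time window, let $\mathcal H_t$ be the network's spiking history before time $t$, and put $\epsilon=n^{-1/2}$. Neuron $i$ fires at rate

$$f_i\big[b_i(t)+\epsilon\ell_{i,t}(\theta)\,\big|\,\mathcal H_t\big]=\lambda_i(t)\,g_{i,t}\big(\epsilon\ell_{i,t}(\theta)\big).\tag{1}$$

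Here $\lambda_i(t)=f_i[b_i(t)|\mathcal H_t]$ is the resting rate and $g_{i,t}$ is the relative gain, so that $g(0)=1$ and $g'(0)=f'/f$. Both may depend on $\mathcal H_t$, and $\lambda_i(t)$ may vanish, as it does in a refractory period. In the *Poisson case* neither depends on $\mathcal H_t$.

A bare $\sum$ runs over $i$ and $t$. Time may be binned, with counts $r_i(t)$ that are independent and Poisson given the past. It may also be continuous, in which case $\sum h\,r$ is a sum over spikes and $\sum h\,dt$ is an integral.¹ We call a quantity *predictable* if its value at $t$ is determined by $\mathcal H_t$. We need two basic facts about a network with predictable rates $\nu$ and bounded $\sum\nu\,dt$ [3]:

- Its likelihood is proportional to $\exp\sum(r\log\nu-\nu\,dt)$.
- For bounded predictable $h$, the sum $\sum h(r-\nu\,dt)$ has mean zero and variance $E\sum h^2\nu\,dt$.

Write $P_\theta$ for the law of the response $r$ under (1), and $P^0$ for its law at rest. The statistic of [14] and the associated Fisher information are

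$$\Delta_\vartheta=\epsilon\sum \ell(\vartheta)\,g'(0)\,(r-\lambda\,dt),\qquad J_n(\theta,\vartheta)=\epsilon^2\sum \ell(\theta)\ell(\vartheta)\,g'(0)^2\lambda\,dt.\tag{2}$$

The derivation in [14] assumes smoothness, bounded rates and a law of large numbers (LLN), and leaves the details unspecified. We use the following versions, in which $B$ and $M$ do not depend on $n$.

**(A1) Smoothness.** Uniformly in $n,i,t$ and the history, $|g(x)-1|\le B|x|e^{B|x|}$ for all $x$, and $(g(x)-1)/x\to g'(0)$ as $x\to0$.

**(A2) Boundedness.** We have $|\ell_{i,t}(\theta)|\le\kappa_iM(\theta)$ for constants $\kappa_i\ge1$ such that $\delta_n:=\epsilon\max_i\kappa_i\to0$ and, for every history, $W_n:=\epsilon^2\sum\kappa_i^2\lambda\,dt\le B$.

**(A3) LLN at rest.** For all $\theta,\vartheta$, the variable $J_n(\theta,\vartheta)$ converges in $P^0$-probability to a constant $J(\theta,\vartheta)$.

Condition (A1) holds for the exponential, softplus and logistic nonlinearities, with history entering additively in the argument or as a factor. It also holds for any $C^1$ nonlinearity of at most exponential growth, if the baselines stay in a compact set on which $f>0$. Condition (A2) holds for bounded resting rates if the $\kappa_i$ are bounded, or are a typical i.i.d. sample with finite variance.

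Given $\theta$, let $Y=(Y_\vartheta)_{\vartheta\in\Theta}$ be the Gaussian process with mean $J(\theta,\cdot)$ and covariance $J$. As usual, the information carried by a process is the supremum of that carried by its finite subfamilies.

**Theorem.** *Assume (A1)–(A3) and let $n\to\infty$.*

*(a) For all $\theta,\vartheta$, in mean square under $P_\theta$,*
$$\log\frac{dP_\vartheta}{dP^0}-\Delta_\vartheta+\tfrac12J(\vartheta,\vartheta)\to0.$$

*(b) Under $P_\theta$, the finite-dimensional distributions of $\Delta$ converge to those of $Y$, together with their means and covariances.*

*(c) Suppose that $J$ is continuous and that $\theta$ has a prior $\pi$ with $\int e^{aM}d\pi<\infty$ for some $a>0$. Then $I(\theta:r)$ and $I(\theta:\Delta)$ both converge to $I(\theta:Y)$.*

*(d) Suppose that $\ell_{i,t}(\theta)=k_{i,t}^T\theta$ with $|k_{i,t}|\le\kappa_i$, and write $\Delta_\vartheta=\vartheta^T\Delta$ and $J(\theta,\vartheta)=\theta^TJ\vartheta$. If $\theta\sim\mathcal N(0,C)$ with $C$ invertible, then*
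$$I(\theta:r)\to\tfrac12\log\det(I+JC),\qquad E\,\big|E(\theta|r)-(J+C^{-1})^{-1}\Delta\big|^2\to0.\tag{3}$$

We begin the proof by enlarging the model. Call a predictable array $u$ (one for each $n$) a *tilt* if $|u_i(t)|\le c\,\epsilon\kappa_i$ for some constant $c$ and all large $n$. Tilts form a vector space. Let $P^u$ be the law of the network with rates $\lambda e^u$. The likelihood formula gives

$$\frac{dP^u}{dP^0}=e^{X(u)-\Psi(u)},\qquad X(u)=\sum u\,(r-\lambda\,dt),\qquad\Psi(u)=\sum(e^u-1-u)\lambda\,dt.\tag{4}$$

Put $\langle u,v\rangle=\sum uv\,\lambda\,dt$. By (A2), $\langle u,u\rangle\le c^2B$ and $|u|\le c\delta_n$. Hence, uniformly over histories, $\Psi(u)$ is bounded and

$$\Psi(u)=\tfrac12\langle u,u\rangle+O(\delta_n).\tag{5}$$

Since $X$ is linear, (4) gives the identity on which the proof rests:

$$E^u\,e^{X(v)}=E^0\,e^{X(u+v)-\Psi(u)}=E^{u+v}\,e^{\Psi(u+v)-\Psi(u)}.\tag{6}$$

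**Lemma.** *Let $u,v$ be tilts such that $\langle u,v\rangle\to m$ and $\langle v,v\rangle\to\sigma^2$ in $P^0$-probability, for constants $m$ and $\sigma^2\ge0$. Then under $P^u$ we have $X(v)\to\mathcal N(m,\sigma^2)$ in distribution and with all moments, and $\Psi(v)\to\sigma^2/2$ in mean square.*

*Proof in the Poisson case.* Here $\Psi$ is not random. By (5), $\Psi(v)\to\sigma^2/2$, and by (5) and (6),

$$E^ue^{zX(v)}=e^{\Psi(u+zv)-\Psi(u)}\to e^{zm+z^2\sigma^2/2}\qquad\text{for all }z\in\mathbb R.$$

Convergence of moment generating functions on $\mathbb R$ implies convergence in distribution [4]. It also bounds the exponential moments, so all moments converge. ∎

*Proof of (a) and (b).* Put $u_\theta=\log g(\epsilon\ell(\theta))$ and $s_\theta=\epsilon\ell(\theta)g'(0)$. Then

$$P_\theta=P^{u_\theta},\qquad\Delta_\theta=X(s_\theta),\qquad J_n(\theta,\vartheta)=\langle s_\theta,s_\vartheta\rangle.$$

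Since $|\epsilon\ell(\theta)|\le\delta_nM(\theta)\to0$, condition (A1) shows that $u_\theta$ and $s_\theta$ are tilts, and that $|u_\theta-s_\theta|\le o(1)\,\epsilon\kappa_i$ uniformly. Replacing $u_\theta$ by $s_\theta$ therefore changes its inner product with any tilt by $o(1)$.

For (b), apply the Lemma with $u=u_\theta$ and $v=\sum_jz_js_{\vartheta_j}$. By (A3),

$$m=\sum_jz_jJ(\theta,\vartheta_j),\qquad\sigma^2=\sum_{j,k}z_jz_kJ(\vartheta_j,\vartheta_k).$$

So every linear combination $\sum_jz_j\Delta_{\vartheta_j}$ converges, with its moments, to $\sum_jz_jY_{\vartheta_j}$. Taking $u=0$ instead shows that at rest the limit is the centered process with covariance $J$.

For (a), equation (4) gives

$$\log\frac{dP_\vartheta}{dP^0}-\Delta_\vartheta=X(u_\vartheta-s_\vartheta)-\Psi(u_\vartheta).$$

Apply the Lemma with $u=u_\theta$ to each term. The first has $m=\sigma^2=0$ and tends to zero in mean square, while $\Psi(u_\vartheta)\to\frac12J(\vartheta,\vartheta)$ in mean square. ∎

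**Example: Linear encoding, Shannon information and the Kalman smoother**

We first bound the information for an arbitrary encoding. We use the variational inequality for relative entropy,

$$D(P\|Q)\ge E_Ph-\log E_Qe^h\qquad\text{for }P\text{-integrable }h.\tag{7}$$

The supremum of the right side over bounded continuous $h$ equals $D(P\|Q)$, so $D$ is jointly lower semicontinuous under weak convergence [5, Lemma 1.4.3].

Let $\pi$ be as in (c), and abbreviate $g=g(\epsilon\ell(\theta))$. Once $B\delta_n\le a/3$, we have

$$|g-1|\le\epsilon\kappa_i\Gamma(\theta),\qquad\text{where }\Gamma:=BMe^{aM/3}\in L^2(\pi).\tag{8}$$

Since $\log g\le g-1$, the log-likelihood ratio is at most $X(g-1)$. Taking expectations,

$$D(P_\theta\|P^0)\le E_\theta\langle g-1,g-1\rangle\le B\,\Gamma(\theta)^2.$$

By (a) and (b), $D(P_\theta\|P^0)\to\frac12J(\theta,\theta)$. With $\bar P=\int P_\theta\,d\pi$, the chain rule and dominated convergence give

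$$I(\theta:r)+D(\bar P\|P^0)=\int D(P_\theta\|P^0)\,d\pi\ \to\ S:=\tfrac12\int J(\theta,\theta)\,d\pi<\infty.\tag{9}$$

Fix a finite set $F\subset\Theta$. Let $Q_\theta$ be the law of $Y_F=(Y_\vartheta)_{\vartheta\in F}$ given $\theta$, let $Q^0$ be its centered version, and let $\bar Q=\int Q_\theta\,d\pi$. The same chain rule reads

$$I(\theta:Y_F)+D(\bar Q\|Q^0)=S_F:=\int D(Q_\theta\|Q^0)\,d\pi.$$

By (b), $(\theta,\Delta_F)$ converges in distribution to $(\theta,Y_F)$, and at rest $\Delta_F$ converges to $Q^0$. Semicontinuity and data processing give

$$\liminf I(\theta:\Delta_F)\ge I(\theta:Y_F),\qquad\liminf D(\bar P\|P^0)\ge D(\bar Q\|Q^0).$$

Subtracting the second inequality from (9), we obtain

$$I(\theta:Y_F)\le\liminf I(\theta:\Delta_F)\le\limsup I(\theta:r)\le I(\theta:Y_F)+S-S_F.\tag{10}$$

*Proof of (d).* Take $M(\theta)=|\theta|$ and let $F$ be the standard basis. Then $\Delta_F$ is the vector $\Delta$, and $Q_\theta=\mathcal N(J\theta,J)$. Even if $J$ is singular,

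$$\frac{dQ_\theta}{dQ^0}(y)=\exp\big(\theta^Ty-\tfrac12\theta^TJ\theta\big).$$

Hence $S_F=S$, and the posterior given $Y_F=y$ is $q(\cdot|y)=\mathcal N(\Sigma y,\Sigma)$ with $\Sigma=(J+C^{-1})^{-1}$. By (10),

$$I(\theta:r)\to I(\theta:Y_F)=\tfrac12\log\frac{\det C}{\det\Sigma}=\tfrac12\log\det(I+JC).$$

For the decoder, compare the true posterior $p(\cdot|r)$ with $q(\cdot|\Delta)$:

$$E\,D\big(p(\cdot|r)\,\|\,q(\cdot|\Delta)\big)=I(\theta:r)-E\log\frac{q(\theta|\Delta)}{\pi(\theta)}.\tag{11}$$

The last logarithm is a quadratic polynomial in $(\theta,\Delta)$, so by (b) its expectation given $\theta$ converges to the corresponding Gaussian value. To integrate over $\theta$, take a unit vector $\vartheta$ and split

$$\Delta_\vartheta=\sum s_\vartheta(r-g\lambda\,dt)+\langle s_\vartheta,g-1\rangle.$$

By (8), once $\delta_n\le1$ the first term has mean square at most $B^3(1+\Gamma)$ under $P_\theta$, and the second is bounded in absolute value by $B^2\Gamma$. Dominated convergence therefore applies. Both terms on the right of (11) tend to $I(\theta:Y_F)$, so the left side tends to zero.

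Finally, optimizing (7) over linear $h$ gives

$$D\big(p(\cdot|r)\,\|\,q(\cdot|\Delta)\big)\ge\tfrac12\big|\Sigma^{-1/2}\big(E(\theta|r)-\Sigma\Delta\big)\big|^2.$$

Taking expectations completes the proof of (3). ∎

A singular covariance $C=LL^T$ is handled by writing $\theta=L\xi$ and treating the standard normal vector $\xi$ as the stimulus. The decoder is then $C(I+JC)^{-1}\Delta$.

When the gains are positive, convex and log-concave, as in the model simulated in [14], the log posterior is concave and the MAP estimate is also $\Sigma\Delta+o_P(1)$. This follows from (a), (b) and the Basic Corollary of [8]. That result says that if a random convex function equals $\frac12x^TVx-U_n^Tx+o_P(1)$ at each $x$, with $V$ positive definite and $U_n$ tight, then its minimizer is $V^{-1}U_n+o_P(1)$.

As a concrete case, let $\theta_{t+1}=A\theta_t+\eta_t$, with Gaussian $\theta_0$ and independent $\eta_t\sim\mathcal N(0,R)$, and let each filter read only the current $\theta_t$. Then $J$ is block diagonal, and the limiting observations are $Y_t\sim\mathcal N(J_t\theta_t,J_t)$. The decoder in (3) is thus the Kalman smoother applied to $\Delta$. The limiting information is $\frac12\sum_t\log\det(I+J_tV_t)$, where the prediction covariances obey the Riccati recursion [2]

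$$V_0=\operatorname{cov}(\theta_0),\qquad V_{t+1}=AV_t(I+J_tV_t)^{-1}A^T+R.$$

As in [14], information rates are computed from this formula after the limit in $n$ has been taken.

**Nonlinear examples: general tuning curves and short time windows**

For general tuning curves no finite set $F$ need capture the whole process, so we let $F$ grow.

*Proof of (c).* Let $F_k$ consist of the first $k$ points of a dense sequence in $\Theta$. For $F=F_k$, taking $h=Y_\vartheta$ in (7) gives

$$D(Q_\theta\|Q^0)\ge\max_{\vartheta\in F_k}\big[J(\theta,\vartheta)-\tfrac12J(\vartheta,\vartheta)\big].$$

By continuity of $J$, the limit of the right side as $k\to\infty$ is at least $\frac12J(\theta,\theta)$. Fatou's lemma gives $\liminf_kS_{F_k}\ge S$, so (10) yields $\limsup_n I(\theta:r)\le I(\theta:Y)$. Taking the supremum over $F$ in the first inequality of (10) yields $\liminf_n I(\theta:\Delta)\ge I(\theta:Y)$. Since $I(\theta:\Delta)\le I(\theta:r)$, both converge to $I(\theta:Y)$. ∎

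Orientation tuning curves and place fields are often written in a finite basis, $\ell_{i,t}(\theta)=k_{i,t}^T\Phi(\theta)$. This is the linear model evaluated at $\Phi(\theta)$. If that linear model satisfies (A1)–(A3), then $\Delta\to\mathcal N(J\Phi(\theta),J)$, and the log-likelihood ratio at $\vartheta$ is $\Phi(\vartheta)^T\Delta-\frac12\Phi(\vartheta)^TJ\Phi(\vartheta)+o_P(1)$.

A side discussion in [14] asserts a Gaussian limit in a different regime, with fixed sensitivity and a single bin of width $1/n$. That assertion is not part of the theorem above, and it is false as stated. With $f=\exp$, $b_i=0$ and $\ell_i(\theta)=\theta$, the sufficient statistic $\sum_ir_i$ is Poisson with mean $e^\theta$ for every $n$.

## Tilting in the intermediate regime: refractory and coupled networks

Only the proof of the Lemma used the Poisson assumption. In a general network (4)–(6) still hold, but $\Psi$ is random, and (A3) describes it only at rest. It is enough to show that events which are rare at rest remain rare after a tilt.

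*Proof of the Lemma in general.* For a tilt $w$ and an event $G$, the Cauchy–Schwarz inequality and (4) give

$$P^w(G)^2\le P^0(G)\,E^0e^{2X(w)-2\Psi(w)}=P^0(G)\,E^{2w}e^{\Psi(2w)-2\Psi(w)}\le\text{const}\cdot P^0(G),\tag{12}$$

because $\Psi(w)$ and $\Psi(2w)$ are bounded. Convergence in $P^0$-probability thus implies convergence in $P^w$-probability. By (5), the limits

$$\Psi(u+zv)-\Psi(u)\to zm+\tfrac12z^2\sigma^2,\qquad\Psi(v)\to\tfrac12\sigma^2$$

therefore hold in probability under every tilt, and these variables are uniformly bounded. Bounded convergence gives the claim about $\Psi(v)$. Through (6), it also gives $E^ue^{zX(v)}\to e^{zm+z^2\sigma^2/2}$ for all real $z$, and we conclude as before. ∎

This completes the proof of the theorem. Since $J_n(\theta,\vartheta)$ is bounded, we also have

$$J(\theta,\vartheta)=\lim_{n}\frac1n\sum\ell_{i,t}(\theta)\,\ell_{i,t}(\vartheta)\,E^0\!\left[\frac{f_i'^2}{f_i}\right]dt,$$

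which is the formula of [14].

The equivalent Poisson network follows at once. Take independent Poisson neurons with the same $\ell_{i,t}$, with $g(x)=e^x$, and with resting rates $E^0[f_i'^2/f_i]$. They satisfy (A1)–(A3) with the same $J$, so under the conditions of (c) they carry the same limiting information. If the original gains do not depend on the history, we may instead keep those gains and match the mean resting rates $E^0\lambda_i(t)$.

We close with three comments on the hypotheses. First, (A3) is the LLN that [14] assumes for the Hessian, here required only at rest. Indeed,

$$\epsilon^2\,\partial_\epsilon^2\log p(r|\vartheta)\big|_{\epsilon=0}=-J_n(\vartheta,\vartheta)+\epsilon^2\sum\ell(\vartheta)^2(f'/f)'\,(r-\lambda\,dt),$$

and at rest the last sum has mean zero and variance $O(\delta_n^2)$ when $(f'/f)'$ is bounded.

To check (A3), suppose that the resting rates and the $\kappa_i$ are bounded and that $E^0J_n$ converges. By Chebyshev's inequality, it suffices that the equal-time covariances of $f_i'^2/f_i$ between distinct neurons vanish uniformly at rest. This is automatic for uncoupled neurons, however strong their refractoriness. In a binned network with exponential nonlinearity, $f_i'^2/f_i=\lambda_i$, and at rest

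$$\operatorname{cov}(r_i(t),r_j(t))=dt^2\operatorname{cov}(\lambda_i(t),\lambda_j(t))\qquad(i\ne j).$$

So the weak-coupling condition of [14], that spike cross-covariances are $O(1/n)$, suffices there.

Second, for general networks that covariance condition cannot replace the LLN. Take two bins of unit width. In the first, every neuron fires at rate $1$; let $\xi\in\{0,1\}$ be the parity of the total count. In the second, every neuron fires at rate $e^{\xi\epsilon\theta}$. The cross-covariances are at most $(e^{\epsilon\theta}-1)^2=O(1/n)$ within the second bin, and equal $(e^{\epsilon\theta}-1)e^{-2n}$ across bins. Yet $\Delta=\xi\epsilon\sum_i(r_i(2)-1)$ converges to an equal mixture of a point mass at zero and $\mathcal N(\theta,1)$.

Third, for non-exploding networks the bound on $W_n$ can be relaxed to $P^0(W_n\le B)\to1$, if we ask only for (a) in probability and (b) in distribution. Silence all neurons as soon as the running sum defining $W_n$ would exceed $B$. This rule is predictable. On the event $G=\{W_n\le B\}$ it changes neither the likelihoods nor $J_n$ and $\Delta$. The silenced network therefore satisfies (A1)–(A3), and by (12) it gives $G$ probability tending to one under every $\theta$. The two networks' laws agree on $G$, so both limits pass to the original network.

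Two questions are left open here: when the limit in $n$ commutes with the limit of long observation windows, and which strongly coupled networks satisfy (A3).

## Footnotes

¹ The theorem also holds for binary bins, with resting probability $p=\lambda\,dt\le1/2$ and driven probability $pg\le1$, after each summand in (2) is divided by $1-p$. Let a tilt multiply the odds of a spike by $e^u$. Then (4)–(6) hold with $\Psi(u)=\sum[\log(1-p+pe^u)-pu]$ and $\langle u,v\rangle=\sum uv\,p(1-p)$. Take $u_\theta=\log[g(1-p)/(1-pg)]$ and $s_\theta=\epsilon\ell(\theta)g'(0)/(1-p)$. The log-likelihood ratio is at most $X((g-1)/(1-p))$, the second term in the splitting of $\Delta_\vartheta$ is $\sum s_\vartheta(g-1)p$, and the bounds derived from (8) change only by constant factors.

## References

[1] P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

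[2] B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

[3] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[4] J. H. Curtiss. A note on the theory of moment generating functions. *Annals of Mathematical Statistics*, 13:430–433, 1942.

[5] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[6] K. Dzhaparidze. On LAN for counting processes. Report MS-R8606, CWI, Amsterdam, 1986.

[7] C. J. Geyer. Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity. arXiv:1206.4762, 2012.

[8] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.

[9] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

[10] F. J. N. Jorgensen and S. G. Johnson. Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar. arXiv:2605.23210, 2026.

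[11] F. Krzakala, J. Xu, and L. Zdeborová. Mutual information in rank-one matrix estimation. arXiv:1603.08447, 2016.

[12] L. Le Cam and G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts*. Springer, 2nd edition, 2000.

[13] F. Liese and U. Lorz. Contiguity and LAN-property of sequences of Poisson processes. *Kybernetika*, 35:281–308, 1999.

[14] K. Rahnama Rad and L. Paninski. Information rates and optimal decoding in large neural populations. *Advances in Neural Information Processing Systems*, 24, 2011.

[15] M. E. Shirokov. Lower semicontinuity of the relative entropy disturbance and its corollaries. arXiv:2302.04809, 2023.

[16] F. Topsøe. An information theoretical identity and a problem involving capacity. *Studia Scientiarum Mathematicarum Hungarica*, 2:291–292, 1967.
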